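# The Exact Stagewise Condition for Global Convergence in Mean-Variance Optimization of Compact Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Yu (2025) optimize the mean and variance of the total reward in a finite-horizon Markov decision process (MDP) by alternating between a pseudo mean and a policy. They prove global convergence when every stage is linear, and ask for weaker conditions. We determine how far a condition imposed stage by stage can be weakened, for models with compact convex state sets, compact feasible sets, and bounded, weakly continuous transitions and rewards.

The answer is a property that we call *coupling convexity*. If every stage has it, the algorithm converges to the global optimum. If a stage lacks it, then, after one inert state coordinate is appended, it can be placed between two linear stages so that the algorithm is trapped below the optimum. Some coupling-convex stages cannot be made linear by reparametrizing actions and noise. On the other hand, the property fails whenever finitely many actions, or distributions on a finite outcome set, offer a choice of mean reward.

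We also show that the optimal pseudo mean need not be linear in the initial state, contrary to a theorem of Xia and Yu. For coupling-convex models with a scalar initial state, the functions that occur on an interior compact interval are exactly those of the Sobolev class $H^1$. All of them occur in linear models.

## 1 Introduction

The mean-variance criterion of Markowitz (1952) is difficult to optimize over several periods, because variance does not obey the dynamic programming principle. A standard remedy replaces the mean inside the variance by a free parameter. This gives an ordinary control problem for each parameter value, followed by a one-dimensional search. Whether a local search suffices depends on the model.

One line of research concerns portfolio selection. Li and Ng (2000) solved the unconstrained multi-period problem in closed form, and Cui, Li and Li (2017) treated cone constraints. Both rely on linear wealth dynamics.

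A second line concerns general MDPs. Mannor and Tsitsiklis (2011) augmented the state by the accumulated reward, proved NP-hardness, and gave approximation algorithms. Xia and Ma (2023) gave a global search over the parameter for steady-state variance. Our starting point is Xia and Yu (2025), who call the parameter the *pseudo mean* and update it alternately with the policy. Their Theorem 7 gives global convergence if, at each stage, the feasible set is convex and the transition and reward are linear. They name the extension of this condition as a topic for future work. Their Theorem 8 states that, under the same condition, the optimal pseudo mean is linear in the initial state.

A third line asks when a dynamic program preserves concavity. Stochastic convexity (Shaked and Shanthikumar, 1988), the framework of Smith and McCardle (2002), and the convex volatility arguments of Pagès (2016) supply sufficient conditions. Our sufficiency proof is of this familiar type, and averaging along a coupling is the idea behind displacement convexity (McCann, 1997). Concavity, however, is stronger than the absence of bad local optima. The main point here is a converse, which to our knowledge is new.

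We make three contributions, all for the compact models of Section 2. First, we identify the largest class of stages that contains the linear ones, is closed under appending an inert coordinate, and rules out suboptimal local optima (Theorems 1 and 2). Second, we give explicit membership criteria and show that the class goes beyond linear models in disguise (Theorems 3 and 4). Third, we refute the claimed linearity of the optimal pseudo mean and determine its exact interior regularity in a scalar initial state (Theorem 5).

Section 2 sets up the problem. Section 3 presents the convergence condition, and Section 4 studies the optimal pseudo mean. Section 5 applies the results to portfolio, queueing and inventory models. Section 6 concludes, and the Appendix contains the proofs.

## 2 Problem Formulation

We describe an MDP one stage at a time and allow its sets to vary with time.

**Definition 1.** A *stage* consists of:

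- compact convex sets $\mathcal S$ and $\mathcal S'$ of current and next states, in Euclidean spaces;
- a compact set $\mathcal K$ of feasible state-action pairs, in a Euclidean space, with nonempty sections $\mathcal A(s)$, $s\in\mathcal S$;
- a weakly continuous map $(s,a)\mapsto P(s,a)$ giving the law of the *outcome* $X=(s',r)\in\mathcal S'\times[-\bar r,\bar r]$, that is, the next state and the reward.

The stage is *linear* if $\mathcal K$ is convex and $X=F_1(\xi)s+F_2(\xi)a+F_3(\xi)$ for a noise $\xi$ and bounded coefficients $F_i$. The *padded* version of a stage has one more state coordinate $z\in[0,1]$, which it copies unchanged and otherwise ignores.

Linear stages are those of Theorem 7 of Xia and Yu, with bounded data. A *model* is a sequence of $T$ stages with matching state sets. Policies may be randomized and may use past states, actions and rewards.

Let $R$ be the total reward and $\mu^u$ its mean under policy $u$ from state $s_0$. For a risk aversion $\lambda>0$ and a pseudo mean $y$, define $J^u(s_0)=\mu^u-\lambda\operatorname{Var}^u(R)$ and

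$$\hat J^u(s_0,y)=\mathbb E^u[R-\lambda(R-y)^2]=J^u(s_0)-\lambda(\mu^u-y)^2. \tag{1}$$

Write $J^*$ and $\hat J^*$ for the suprema over $u$. Then $J^*(s_0)=\max_y\hat J^*(s_0,y)$. The function $\hat J^*(s_0,y)+\lambda y^2$ is convex in $y$, being a supremum of affine functions.

We have $\hat J^*(s_0,y)=V_0(s_0,y,1/\lambda)$, where

$$V_T(s,y,\tau)=-y^2/\tau,\qquad V_t(s,y,\tau)=\max_{a\in\mathcal A_t(s)}\int\big[r+V_{t+1}(s',y-r,\tau)\big]\,dP_t(s,a). \tag{2}$$

This is the augmented recursion of Xia and Yu. By the standard theory of semicontinuous models, each $V_t$ is locally bounded and upper semicontinuous, and a deterministic policy attains $\hat J^*(s_0,y)$ (Bertsekas and Shreve, 1978, Chapters 7–8). We call any policy that attains it *inner optimal at $y$*.

Starting from a policy $u^{(0)}$, their Algorithm 1 iterates

$$y^{(k)}=\mu^{u^{(k)}},\qquad u^{(k+1)}\text{ inner optimal at }y^{(k)}. \tag{3}$$

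Its rule at break points only chooses among inner optimal policies, and our results hold for every such choice. A *local optimum* is a local maximizer of $\hat J^*(s_0,\cdot)$.

The next definition says what it means to extend their Theorem 7 by a condition that is checked separately at each stage.

**Definition 2.** A class of stages is a *valid extension* if:

1. it contains all linear stages;
2. it is closed under padding;
3. in every model built from its stages, for every $s_0$ and $\lambda>0$, every local optimum is global.

## 3 Global Convergence Condition

For compactly supported laws, write $\rho\preceq\nu$ if $\int g\,d\rho\le\int g\,d\nu$ for every finite convex $g$. This is the convex order: $\rho$ has the same mean as $\nu$ and is no riskier.

**Definition 3.** A stage is *coupling-convex* if, for all $(s^0,a^0),(s^1,a^1)\in\mathcal K$, there are a coupling $(X_0,X_1)$ of $P(s^0,a^0)$ and $P(s^1,a^1)$ and an action $a\in\mathcal A\big(\frac{s^0+s^1}2\big)$ such that

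$$P\Big(\frac{s^0+s^1}2,a\Big)\preceq\operatorname{law}\Big(\frac{X_0+X_1}2\Big). \tag{4}$$

A linear stage satisfies (4) with equality, using common noise and the average action. In general, the coupling may depend on the two pairs.

**Theorem 1.** *Suppose that every stage of a model is coupling-convex.*

*(i) $\hat J^*$ is jointly concave in $(s_0,y,1/\lambda)$. For each $s_0$ and $\lambda>0$ it has a unique maximizer $y^*=y^*(s_0)$. All optimal policies have mean $y^*$ and a common variance.*

*(ii) From any initial policy, $y^{(k)}\to y^*$ and*

$$J^*(s_0)-J^{u^{(k)}}(s_0)\le\frac{\lambda\,(y^{(0)}-y^*)^2}{2k},\qquad k\ge1.$$

*For each $k$ and $\lambda$, the constant is best possible, even among one-stage linear models.*

Once concavity is known, (3) is a proximal point method. The constant in (ii) is that method's known worst-case constant (Taylor, Hendrickx and Glineur, 2017).

Our main result is that any violation of (4) can be turned into a trap for the algorithm.

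**Theorem 2.** *Let a stage fail to be coupling-convex. There is $c>0$, depending only on this stage, with the following property. For every $\lambda>0$ there is a three-stage model, with a single initial state, whose middle stage is the padded stage and whose other two stages are linear with finite noise. This model has a policy $\bar u$, with mean $\bar y$, such that:*

*(i) $\bar y$ is a local optimum, $\bar u$ is inner optimal at $\bar y$, and no policy with mean sufficiently close to $\bar y$ is better than $\bar u$;*

*(ii) if $y^{(0)}\le\bar y$, then $J^{u^{(k)}}\le J^{\bar u}\le J^*-c\lambda$ for all $k$.*

The proof first converts the failure of (4) into a concave test function. The last linear stage then pays this test function through its variance. The first stage ties the padded coordinate to the pseudo mean.

Padding preserves (4), because the added coordinate is deterministic. The two theorems therefore give the following.

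**Corollary 1.** *The coupling-convex stages form a valid extension, and it contains every other valid extension.*

**Remark 1.** (i) Mixing a little of another policy into $\bar u$ changes the mean only slightly. So $\bar u$ is also locally optimal among the mixed policies considered by Xia and Yu.

(ii) Theorem 2 limits conditions on individual stages. A particular model containing a failing stage may still have no bad local optimum, and conditions on the model as a whole are not excluded.

Condition (4) is explicit in several common cases. Below, $\mathrm{CVaR}_p$ is the average of the quantiles above level $p$.

**Theorem 3.** *Let $m(s,a)$ denote the mean outcome of a stage.*

*(i) If the stage is coupling-convex, then $\{(s,m(s,a)):(s,a)\in\mathcal K\}$ is convex.*

*(ii) Suppose $X=m(s,a)+v(s,a)\xi$, where $v\ge0$ is scalar and $\xi$ is a fixed, centered, nonzero random vector. The stage is coupling-convex if and only if the following set is convex:*

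$$\{(s,m(s,a),w):(s,a)\in\mathcal K,\ w\ge v(s,a)\}.$$

*(iii) Suppose $X=m(s,a)+N_{s,a}\,e$, with a fixed vector $e\neq0$ and scalar noise $N_{s,a}$. The stage is coupling-convex if and only if any two feasible pairs admit an action at the midpoint state whose $m$ equals their average $m$, and whose $\mathrm{CVaR}_p(N)$ is at most their average $\mathrm{CVaR}_p(N)$ for every $p\in(0,1)$.*

*(iv) Suppose that at a state $s$ there are finitely many actions, or that the outcomes of all actions lie in one finite set. If the stage is coupling-convex, some action $a^\circ$ satisfies $P(s,a^\circ)\preceq P(s,a)$ for all $a\in\mathcal A(s)$. In particular, all actions at $s$ have the same mean outcome.*

Part (iv) applies even if the probabilities depend linearly on an action in a convex set. Linearity of the probabilities is thus no substitute for linearity of the outcomes.

One might suspect that (4) only describes linear stages in disguise. Call a stage *linearizable* if there is a convex set $\Lambda$ of pairs $(s,Y)$, with $s\in\mathcal S$ and $Y$ a random outcome on one common probability space, such that:

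- every $P(s,a)$ is the law of $Y$ for some $(s,Y)\in\Lambda$;
- every $(s,Y)\in\Lambda$ satisfies $P(s,a)\preceq\operatorname{law}(Y)$ for some $a\in\mathcal A(s)$.

This allows any reparametrization of actions and noise, even an infinite-dimensional one, and the addition of dominated actions. Linearizable stages clearly satisfy (4). The converse is false.

**Theorem 4.** *There is a coupling-convex stage, driven by one fair coin, that is not linearizable.*

## 4 Structure of the Optimal Pseudo Mean

Theorem 8 of Xia and Yu asserts that $y^*(s_0)$ is affine for linear models. Their Remark 4 concludes that running the algorithm from two initial states is enough. The proof sets a derivative in the action to zero, which is invalid when a constraint binds.

**Example 1.** Take $T=1$, $\lambda=1/2$, $s\in[-2,2]$, $a\in[0,1]$, and reward $a+(s+a)\xi$, where $\xi$ is a fair sign. The objective is $a-(s+a)^2/2$. Hence $y^*(s)=\min\{1,\max\{0,1-s\}\}$, which is not affine.

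We now determine what structure remains. Let $H^1[\alpha,\beta]$ denote the absolutely continuous functions with square-integrable derivative.

**Theorem 5.** *Fix $\lambda>0$ and $\alpha<\beta$. For $g:[\alpha,\beta]\to\mathbb R$, the following are equivalent.*

*(a) $g\in H^1[\alpha,\beta]$.*

*(b) $g=y^*$ on $[\alpha,\beta]$ for a model with coupling-convex stages whose initial state set is an interval containing $[\alpha,\beta]$ in its interior.*

*(c) Statement (b) holds for a one-stage linear model with a two-dimensional action and one fair coin.*

**Remark 2.** Without further assumptions, no finite set of values determines $y^*$. On interior compact intervals it is Hölder continuous of order $1/2$, but it need not be Lipschitz or monotone on any subinterval. Interpolation can still be used approximately: by (1), a policy that is inner optimal at $y$ loses at most $\lambda(y-y^*)^2$.

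## 5 Application Examples

We revisit the three applications of Xia and Yu.

### 5.1 Portfolio Selection

Let wealth evolve as $s'=e^0s+qa+v(s,a)\xi$, with reward $s'-s$. Here $a$ is the risky position, $\mathcal K$ is compact and convex, $q\ne0$, and $\xi$ is bounded, centered and nondegenerate. The continuous volatility $v\ge0$ may be nonlinear, as when large positions carry extra execution risk.

The set in Theorem 3(ii) is an injective affine image of the epigraph of $v$. So the stage is coupling-convex exactly when $v$ is convex. For $a\in[0,1]$, global convergence holds with $v=a+a^2$, whereas no valid extension covers $v=\sqrt a$.

### 5.2 Queueing Control

Their workload model has $s'=\min\{[s-a]^++\xi,10\}$ and $r=-c_oa-c_hs'$, with $a,\xi\in[0,1]$ and $c_o>0$. They choose the initial states and the horizon so that neither boundary affects the dynamics. At $s=1/2$, however,

$$\mathbb Es'=[1/2-a]^++\mathbb E\xi,\qquad \mathbb Er+c_h\mathbb Es'=-c_oa.$$

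The mean outcomes form a broken line, which is not convex. By Theorem 3(i) and Corollary 1, no valid extension covers this stage on its full state set.

### 5.3 Inventory Management

Their integer inventory stage is excluded by Theorem 3(iv). Making stock and orders continuous, with demand uniform on $[0,S]$, does not help. At zero stock, an order $a\in[0,S]$ gives

$$\mathbb Es'=\frac{a^2}{2S},\qquad \mathbb Er+(c_h+c_s)\mathbb Es'=\text{const}+(c_s-c_o)a,$$

where $c_o,c_h,c_s$ are the ordering, holding and shortage costs. Since $c_s>c_o$, the mean outcomes form a parabolic arc. Theorem 3(i) again excludes the stage.

## 6 Conclusion

For compact models, coupling convexity is the weakest stagewise condition that includes linear stages, is preserved by padding, and guarantees global convergence of the pseudo mean iteration. Under this condition, the optimal pseudo mean has exactly $H^1$ regularity in the interior of a scalar initial state set. We have not treated unbounded noise or classes that are not closed under padding.

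## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

**Concavity.** The function $V_T=-y^2/\tau$ is concave for $\tau>0$. Suppose $V_{t+1}$ is concave. Then the integrand $G(x,y,\tau)$ of (2), with $x=(s',r)$, is concave and upper semicontinuous. On the compact outcome set, $G(\cdot,y,\tau)$ is a decreasing limit of Lipschitz concave functions, so the convex order applies to it.

Take two points $(s^i,y^i,\tau^i)$ with maximizing actions $a^i$, and let bars denote midpoints. By (4),

$$V_t(\bar s,\bar y,\bar\tau)\ge\mathbb E\,G\Big(\frac{X_0+X_1}2,\bar y,\bar\tau\Big)\ge\frac12\sum_{i=0,1}V_t(s^i,y^i,\tau^i).$$

An upper semicontinuous, midpoint concave function is concave. This completes the induction.

**Uniqueness.** Let optimal policies at $s^0,s^1$ have means $m_0,m_1$ and standard deviations $\sigma_0,\sigma_1$. For positive $\tau_0,\tau_1$ with sum $2/\lambda$, concavity gives

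$$J^*(\bar s)\ge V_0(\bar s,\bar m,1/\lambda)\ge\bar m-\tfrac12\big(\sigma_0^2/\tau_0+\sigma_1^2/\tau_1\big).$$

The supremum of the right side over $\tau_0,\tau_1$ is $\bar m-\lambda(\sigma_0+\sigma_1)^2/4$. Hence

$$J^*(\bar s)\ge\frac{J^*(s^0)+J^*(s^1)}2+\frac\lambda4(\sigma_0-\sigma_1)^2. \tag{5}$$

Taking $s^0=s^1$ shows that all optimal policies have the same variance, and thus the same mean. By (1), every maximizer of $\hat J^*(s_0,\cdot)$ is such a mean. This proves (i).

**Convergence.** Let $f=\hat J^*(s_0,\cdot)$. At each $y$, the parabola (1) of an inner optimal policy touches the concave function $f$ from below. So $f$ is differentiable, and

$$f'(y)=2\lambda(M(y)-y),$$

where $M(y)$ is the common mean of the inner optimal policies. Since $f+\lambda y^2$ is convex and differentiable, $M$ is continuous and nondecreasing. Its only fixed point is $y^*$.

Suppose $d=y^*-y^{(0)}\ge0$; the other case is symmetric. The iterates $y^{(k)}=M(y^{(k-1)})$ increase to $y^*$. Their increments $\delta_k=f'(y^{(k-1)})/(2\lambda)$ are nonincreasing, so $y^*-y^{(k)}\le d-k\delta_k$.

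On $[y^{(k-1)},y^*]$ we have $f'(y)\le2\lambda\min\{\delta_k,y^*-y\}$. Integrate this bound and use $J^{u^{(k)}}=f(y^{(k-1)})+\lambda\delta_k^2$ to get

$$J^*-J^{u^{(k)}}\le2\lambda\delta_k\big(y^*-y^{(k)}\big)\le2\lambda\delta_k(d-k\delta_k)\le\frac{\lambda d^2}{2k}.$$

**Sharpness.** Fix $d>0$ and put $p=\lambda d/k$. Take one stage with $a\in[0,d]$, a fair sign $\xi$, and reward

$$a+\Big(L+\frac{(1-p)a}{2\lambda L}\Big)\xi .$$

Action $a$ has mean $a$ and value $-\lambda L^2+pa-(1-p)^2a^2/(4\lambda L^2)$. Start at $a=0$ and let $L\to\infty$. Then $y^*=d$, each of the first $k$ increments tends to $p/(2\lambda)$, and the remaining gap tends to $pd/2=\lambda d^2/(2k)$. ∎

### A.2 Proof of Theorem 2

We use two classical results.

- **Fan (1953).** Let $F$ be affine in each argument on a product of convex sets. If the first set is compact and $F$ is continuous in the first argument, then $\max\inf F=\inf\max F$.
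- **Strassen (1965).** For compactly supported laws on a Euclidean space, $\rho\preceq\nu$ if and only if there are $Y\sim\rho$ and $Y'\sim\nu$ with $\mathbb E[Y'\mid Y]=Y$.

For $s^0,s^1\in\mathcal S$, write $s^z=(1-z)s^0+zs^1$. For a Lipschitz concave function $\varphi(x,z)$, define

$$W(z)=\max_{a\in\mathcal A(s^z)}\int\varphi(x,z)\,P(s^z,a)(dx),\qquad z\in[0,1].$$

This function is bounded and upper semicontinuous.

**Lemma 1.** *If $2W(1/2)\ge W(0)+W(1)$ for all $s^0,s^1$ and $\varphi$, then the stage is coupling-convex.*

*Proof.* Let $\mathcal P(s)$ be the set of mixtures $\int P(s,a)\,\pi(da)$, where $\pi$ is a probability measure on $\mathcal A(s)$. This set is convex and weakly compact.

*Step 1: a mixed action.* Fix $\rho_i\in\mathcal P(s^i)$ for $i=0,1$. For $\rho\in\mathcal P(s^{1/2})$, put

$$F(\rho,\varphi)=\int\varphi(x,\tfrac12)\,d\rho-\frac12\int\varphi(x,0)\,d\rho_0-\frac12\int\varphi(x,1)\,d\rho_1.$$

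By hypothesis, $\max_\rho F\ge0$ for every $\varphi$. Fan's theorem gives a single $\rho$ with $F(\rho,\varphi)\ge0$ for all $\varphi$. That is,

$$\rho\otimes\delta_{1/2}\preceq\tfrac12\,\rho_0\otimes\delta_0+\tfrac12\,\rho_1\otimes\delta_1 .$$

Strassen's theorem gives $Y\sim\rho$ and $(X,Z)$ with the law on the right, such that $\mathbb E[X\mid Y]=Y$ and $\mathbb E[Z\mid Y]=1/2$. Since $Z\in\{0,1\}$, it is independent of $Y$.

Given $Y$, draw $X_i$ from the conditional law of $X$ given $Y$ and $Z=i$. The independence implies that $X_i\sim\rho_i$ and $\mathbb E[(X_0+X_1)/2\mid Y]=Y$. Thus

$$\rho\preceq\operatorname{law}\big((X_0+X_1)/2\big).$$

*Step 2: a pure action.* Apply Step 1 with $\rho_i=P(s^i,a^i)$. Let $\nu$ be the law of the resulting average, and put $s=s^{1/2}$. Among the members of $\mathcal P(s)$ that are $\preceq\nu$, choose $\rho^*=\int P(s,a)\,\pi(da)$ with the least second moment. It exists by compactness. We claim that $P(s,a)=\rho^*$ for $\pi$-almost every $a$, which gives (4).

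Suppose not. By separability, there is a continuous $g$ such that $h(a)=\int g\,dP(s,a)-\int g\,d\rho^*$ is not almost everywhere zero. Scale $g$ so that $|h|\le1$. The probability measures $(1\pm h)\pi$ give mixtures $\rho_\pm$ with average $\rho^*$. These differ, because $\int g\,d(\rho_+-\rho_-)=2\int h^2d\pi>0$.

Apply Step 1 to $\rho_\pm$, with both endpoint states equal to $s$. We obtain a coupling $(X_+,X_-)$ and $\rho'\in\mathcal P(s)$ with

$$\rho'\preceq\operatorname{law}\big((X_++X_-)/2\big)\preceq\rho^*\preceq\nu .$$

The second moment of $\rho'$ is smaller than that of $\rho^*$ by at least $\mathbb E|X_+-X_-|^2/4>0$. This is a contradiction. ∎

Now suppose that the stage is not coupling-convex.

**The test function.** Lemma 1 gives $s^0,s^1,\varphi$ with $2W(1/2)<W(0)+W(1)$. Add a linear function of $z$ to $\varphi$ so that $W(0)=W(1)$. Then both

$$W_1=\max_{[0,1/2]}W\qquad\text{and}\qquad W_2=\max_{[1/2,1]}W$$

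exceed $W(1/2)$. Reflecting $z$ if necessary, assume $W_1\le W_2$. Adding a small positive multiple of $z-1/2$ yields $W(1/2)<W_1<W_2$. Finally, scale $\varphi$ to be 1-Lipschitz.

Put $\gamma=\min\{W_1-W(1/2),\,W_2-W_1\}$ and

$$W_\varepsilon(b)=\max_{z\in[0,1]}\big\{W(z)-(b-z)^2/\varepsilon\big\}.$$

Since $W$ is bounded and upper semicontinuous, we can fix $\varepsilon\in(0,\gamma/16]$ such that $W_\varepsilon(1/2)\le W_1-\gamma/2$. Treating $z\le1/2$ and $z>1/2$ separately then gives

$$W_\varepsilon(b)\le W_1\qquad\text{for all }b\le1/2. \tag{6}$$

None of these choices depends on $\lambda$.

**The model.** The middle stage is the padded stage.

At a state $(s',z)$, the last stage has actions $(w,\sigma)$ subject to

$$|w|\le\bar r,\qquad L+\frac{\Phi(s',w,z)}{2L}\le\sigma\le2L,\qquad\text{where }\ \Phi=\frac{3z}{\lambda}-\varepsilon\,\varphi\big((s',w),z\big).$$

Its reward is $-w+\sigma\xi$ for a fair sign $\xi$, and its next state is fixed. Choose $L$ so large that the lower bound on $\sigma$ lies in $[0,2L]$ and $\Phi^2/(4L^2)\le\varepsilon^2$ throughout. Since $\Phi$ is convex, this stage is linear.

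Let $R'$ be the total reward of the last two stages. Let $m_{\min}$ and $m_{\max}$ be the infimum and supremum of $\mathbb ER'$ from the state $(s^0,0)$.

The first stage has an action $z\in[0,1]$ and three equally likely outcomes:

| Scenario | Next state | Reward |
|---|---|---|
| $0$ | $(s^z,z)$ | $z$ |
| $+$ | $(s^0,0)$ | $z+D-m_{\min}-\frac3{4\lambda}$ |
| $-$ | $(s^0,0)$ | $z-D-m_{\max}-\frac3{4\lambda}$ |

This stage is linear as well. The large constant $D$ is chosen below. It cancels from $\mathbb ER$, so there is a compact interval $I\supset[0,1]$, independent of $D$, that contains $\mu^u+1/(2\lambda)$ for every policy $u$.

**The value function.** Put $b=y+1/(2\lambda)$ and $\theta=b-z$. We have

$$R-\lambda(R-y)^2=b-\frac1{4\lambda}-\lambda(R-b)^2 .$$

By (2), it follows that

$$\hat J^*(y)=b-\frac1{4\lambda}-\frac\lambda3\min_{z\in[0,1]}(f_0+f_++f_-), \tag{7}$$

where $f_\omega$ is the least conditional value of $\mathbb E(R-b)^2$ in scenario $\omega$.

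In scenario $0$ we minimize $\mathbb E[(r-w-\theta)^2+\sigma^2]$, where $w$ and $\sigma$ are chosen after the middle outcome $(s',r)$ is seen. We claim that

$$\big|f_0-L^2-3z/\lambda+\varepsilon W(z)\big|\le\theta^2+\varepsilon^2. \tag{8}$$

For the upper bound, use an action attaining $W(z)$, then $w=r$ and the least feasible $\sigma$. For the lower bound, put $e=r-w$. The Lipschitz property gives

$$\sigma^2\ge L^2+3z/\lambda-\varepsilon\,\varphi\big((s',r),z\big)-\varepsilon|e|.$$

Moreover, $(e-\theta)^2-\varepsilon|e|\ge-\varepsilon^2/4-\varepsilon|\theta|\ge-\theta^2-\varepsilon^2/2$. Taking expectations proves (8).

In scenario $+$, put $\delta=\mathbb ER'-m_{\min}$. In scenario $-$, put $\delta=m_{\max}-\mathbb ER'$. In both cases $\delta\ge0$, and its infimum over policies is $0$. With $x_\pm=D\mp\big(\theta+\frac3{4\lambda}\big)$,

$$f_\pm=x_\pm^2+\psi_\pm(x_\pm),\qquad\psi_\pm(x)=\inf\big\{2x\delta+\delta^2+\operatorname{Var}R'\big\}.$$

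Each $\psi_\pm$ is nondecreasing and bounded above by $\sup\operatorname{Var}R'<\infty$, so it converges as $x\to\infty$. Hence, for large $D$, there is a constant $C$ with

$$\big|f_++f_--C-2\theta^2-3\theta/\lambda\big|\le\varepsilon^2\qquad\text{for all }b\in I,\ z\in[0,1]. \tag{9}$$

Insert (8) and (9) into (7). Since $z+\theta=b$, the linear terms cancel. We obtain $\hat J^*(y)=C'+\frac{\lambda\varepsilon}3Q(b)$ for a constant $C'$, where

$$Q(b)\le W_\varepsilon(b)+2\varepsilon\ \text{ on }I,\qquad Q(b)\ge W(b)-2\varepsilon\ \text{ on }[0,1]. \tag{10}$$

**The trap.** Let $y^\circ=1/2-1/(2\lambda)$, and let $\bar y$ maximize $\hat J^*$ on $(-\infty,y^\circ]$. By (1), $\hat J^*$ increases to the left of all attainable means, so $\bar b=\bar y+1/(2\lambda)$ lies in $I$. By (6) and (10),

$$Q(1/2)\le W_1-\gamma/2+2\varepsilon<W_1-2\varepsilon\le Q(\bar b)\le W_1+2\varepsilon .$$

Thus $\bar y<y^\circ$, and $\bar y$ is a local optimum. Since $\max Q\ge W_2-2\varepsilon$,

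$$J^*-\hat J^*(\bar y)\ge\frac{\lambda\varepsilon}3(\gamma-4\varepsilon)\ge c\lambda,\qquad c=\frac{\varepsilon\gamma}4 .$$

The parabola of any policy that is inner optimal at $\bar y$ touches $\hat J^*$ from below at a local maximum. Its vertex, which is the policy's mean, is therefore $\bar y$. Let $\bar u$ be such a policy. Every $u$ with $\mu^u\le y^\circ$ satisfies $J^u\le\hat J^*(\mu^u)\le\hat J^*(\bar y)=J^{\bar u}$. This proves (i).

Finally, let $u$ be inner optimal at some $y<\bar y$. The affine function $\hat J^u-\hat J^{\bar u}$ is nonnegative at $y$ and nonpositive at $\bar y$. Its slope is $2\lambda(\mu^u-\bar y)$, so $\mu^u\le\bar y$. The iteration therefore never leaves $(-\infty,\bar y]$, which proves (ii). ∎

### A.3 Proof of Theorem 3

(i) The convex order preserves means. By (4), the set is midpoint convex. It is also compact, and hence convex.

(ii) Suppose the set is convex. Then some action at the midpoint state has the average mean and volatility $v\le\bar v=(v_0+v_1)/2$. Use common noise, and note that $v\xi\preceq\bar v\xi$ because $\xi$ is centered.

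Conversely, (4) gives the average mean. Together with the triangle inequality in $L^2$, it also gives $v\|\xi\|_2\le\bar v\|\xi\|_2$. So the set is midpoint convex. It is closed, and hence convex.

(iii) For centered scalar variables, the convex order is equivalent to the ordering of all $\mathrm{CVaR}_p$ (Shaked and Shanthikumar, 2007, Section 3.A). For every coupling, $\mathrm{CVaR}_p$ of the average is at most the average of the two $\mathrm{CVaR}_p$ values. Equality holds for all $p$ under the common-quantile coupling. The first fact gives necessity, and the second gives sufficiency.

(iv) Let $\mathcal L=\{P(s,a):a\in\mathcal A(s)\}$. There is $\kappa>0$ such that every coupling of $\rho,\nu\in\mathcal L$ satisfies

$$\mathbb E|X_0-X_1|^2\ge\kappa\,\|\rho-\nu\|_{\rm TV}.$$

For finitely many laws, this holds because distinct laws have positive Wasserstein distance. For a finite outcome set, it follows from $\Pr(X_0\ne X_1)\ge\|\rho-\nu\|_{\rm TV}$.

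Fix a convex $g$. For $t\in[0,1)$, put $g_t=(1-t)|x|^2+tg$, and let $\rho_t$ minimize $\int g_t\,d\rho$ over $\mathcal L$. For $\nu\in\mathcal L$, condition (4) gives

$$\int g_t\,d\rho_t\le\frac12\int g_t\,d(\rho_t+\nu)-\frac{1-t}4\,\mathbb E|X_0-X_1|^2 .$$

Hence $\int g_t\,d(\nu-\rho_t)\ge\frac{(1-t)\kappa}2\|\nu-\rho_t\|_{\rm TV}$.

Replacing $t$ by $t'$ in the integrand changes the left side by at most a constant times $|t-t'|\,\|\nu-\rho_t\|_{\rm TV}$. So $\rho_t$ is the unique minimizer for all $t'$ near $t$. Thus $t\mapsto\rho_t$ is locally constant, and $\rho_t=\rho_0$ on $[0,1)$. The law $\rho_0$ does not depend on $g$. Letting $t\to1$ shows that $\rho_0\preceq\nu$ for all $\nu\in\mathcal L$. ∎

### A.4 Proof of Theorem 4

Let $\mathcal S=\{s\in\mathbb R^3_+:s_1+s_2+s_3=1\}$. The next state is $\xi a\in[-1,1]^3$ for a fair sign $\xi$, and the reward is $0$. An action $a\in\mathbb R^3$ is feasible if $|a_i|\le s_i$ for all $i$ and the following holds for each $k$, where $\{i,j,k\}=\{1,2,3\}$:

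$$(\mathrm C_k)\qquad\text{for some }\eta_k\in\{\pm1\},\quad\eta_k(a_k-a_i)\ge1-6s_j\ \text{ and }\ \eta_k(a_k-a_j)\ge1-6s_i .$$

The feasible set is a finite union of polytopes, so it is compact.

Suppose $s_k\ge1/3$ and the bounds $|a_i|\le s_i$ hold. Then $(\mathrm C_k)$ implies the other two conditions. Indeed, take $\eta_i=\eta_j=-\eta_k$. The inequalities with right side $1-6s_k\le-1$ hold automatically. In particular, the action with $a_k=s_k$, $a_i=-s_i$, $a_j=-s_j$ is feasible.

**The stage is coupling-convex.** Given two feasible pairs, choose $k$ such that the midpoint state has $k$th coordinate at least $1/3$. Replacing an action by its negative preserves both its feasibility and its outcome law. So we may assume that both actions satisfy $(\mathrm C_k)$ with $\eta_k=1$. Their average satisfies $(\mathrm C_k)$ and the bounds, and is therefore feasible. Common noise gives (4).

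**The stage is not linearizable.** At a vertex $e_i$, the only actions are $\pm e_i$. A linearization $\Lambda$ would thus contain pairs $(e_i,\xi_ie_i)$, $i=1,2,3$, with signs $\xi_i$ on one probability space. Here we omit the zero reward.

At the state $(e_i+e_j)/2$, every feasible action has $|a_i-a_j|=1$. The set $\Lambda$ contains the average of the $i$th and $j$th pairs. Testing it with the convex function $|x_i-x_j|$ gives $\mathbb E|\xi_i-\xi_j|/2\ge1$. Hence $\xi_i=-\xi_j$ almost surely for all three pairs, which is impossible. ∎

### A.5 Proof of Theorem 5

Clearly (c) implies (b).

**(b) implies (a).** Let $\sigma(s)$ be the optimal standard deviation. By Theorem 1, $J=J^*$ is concave. So it is Lipschitz on $[\alpha,\beta]$ and has finite one-sided derivatives there. For $s<t$ in this interval, (5) and concavity give

$$\frac\lambda4\big(\sigma(t)-\sigma(s)\big)^2\le J\Big(\frac{s+t}2\Big)-\frac{J(s)+J(t)}2\le\frac{t-s}4\big(J'_+(s)-J'_-(t)\big).$$

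For every partition $(t_i)$ of $[\alpha,\beta]$, it follows that

$$\sum_i\frac{\big(\sigma(t_{i+1})-\sigma(t_i)\big)^2}{t_{i+1}-t_i}\le\frac{J'_+(\alpha)-J'_-(\beta)}\lambda .$$

By the criterion of Riesz (1910), a function belongs to $H^1$ if and only if these sums are bounded. Hence $\sigma\in H^1$, and so $y^*=J+\lambda\sigma^2\in H^1$.

**(a) implies (c).** Extend $g$ by constants to $\mathcal S=[\alpha-1,\beta+1]$. We control its increments by a maximal function, as in Hajłasz (1996). Let $h(x)$ be $1$ plus the supremum of the averages of $|g'|$ over subintervals of $\mathcal S$ containing $x$. The Hardy–Littlewood maximal operator is bounded on $L^2$, so $h\in L^2$.

Choose a convex $C^1$ function $U$ whose derivative is an indefinite integral of $h^2$. Between any $s\ne t$ we have $h\ge1+|g(t)-g(s)|/|t-s|$. Therefore

$$B(t,s):=U(t)-U(s)-U'(s)(t-s)\ge\tfrac12\big(|t-s|+|g(t)-g(s)|\big)^2 .$$

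Put $\sigma=\sqrt{(g+U+L)/\lambda}$. Since $U$ is Lipschitz, a sufficiently large constant $L$ ensures that, for all $s,t$,

$$\lambda\big(\sigma(t)-\sigma(s)\big)^2\le\frac{\big(|g(t)-g(s)|+|U(t)-U(s)|\big)^2}{4\min(g+U+L)}\le B(t,s). \tag{11}$$

Let $\mathcal K$ be the convex hull of the compact curve $\{(t,g(t),\sigma(t)):t\in\mathcal S\}$. At state $s$, an action $(m,v)$ with $(s,m,v)\in\mathcal K$ earns $m+v\xi$, where $\xi$ is a fair sign. This is a linear stage.

Fix $s$. Substituting $g=\lambda\sigma^2-U-L$ shows that (11) implies

$$g(t)\le g(s)-U'(s)(t-s)+2\lambda\sigma(s)\big(\sigma(t)-\sigma(s)\big)\qquad\text{for all }t .$$

This affine inequality passes from the curve to its convex hull. Every action feasible at $s$ thus satisfies $m\le g(s)+2\lambda\sigma(s)(v-\sigma(s))$, or equivalently

$$m-\lambda v^2\le g(s)-\lambda\sigma(s)^2-\lambda\big(v-\sigma(s)\big)^2 .$$

So $(g(s),\sigma(s))$ is the best deterministic action. A deterministic optimal policy exists, and Theorem 1(i) gives $y^*(s)=g(s)$. ∎
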